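\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of sharp moderate and large deviations for sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Cram\'{e}r type moderate deviation theorem for sample quantiles of Fan [arXiv:2306.15980]. It rests on computing one derivative, and uses no limit theorem, change of measure, truncation or Stirling's formula. The same computation gives Bahadur-Rao type large deviations, including a lattice factor that is missing from the earlier statement.
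\end{abstract}

\begin{keyword}
sample quantiles, Cram\'{e}r moderate deviations, sharp large deviations, Mills ratio
\MSC primary 60F10; 60E15; secondary 62G30
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$, and let $F_n(x)=n^{-1}\sum_{i=1}^n\mathbf{1}(X_i\le x)$. For $p\in(0,1)$, the $p$-th quantiles of the population and of the sample are
$$
x_p=\inf\{x: F(x)\ge p\}\qquad\textrm{and}\qquad x_{n,p}=\inf\{x: F_n(x)\ge p\}.
$$

When $X$ has a density that is positive and continuous at $x_p$, the error $x_{n,p}-x_p$ is asymptotically normal; see Serfling \cite{S80}. Reiss \cite{R74} obtained a Berry-Esseen bound, Nevzorov \cite{N84} studied large deviations of uniform order statistics, and Xu and Miao \cite{XM11} proved moderate and large deviation principles. Fan \cite{F23} sharpened the moderate deviation principle to a Cram\'{e}r type theorem. The proof in \cite{F23} passes to a binomial tail and quotes the theorem of Cram\'{e}r \cite{C38}, which is needed uniformly in a success probability that varies with $n$ and with the deviation. Most of the work lies in that theorem, whose usual proof combines an exponential change of measure with the Berry-Esseen inequality.

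Binomial tails can also be estimated directly. Bahadur \cite{B60}, Mott-Smith \cite{M64} and McKay \cite{M89} compared a tail with a single binomial probability, which can then be evaluated by Stirling's formula. Carter and Pollard \cite{CP04} treated the symmetric case by Stirling's formula, Laplace's method for a truncated beta integral, and bounds on ratios of normal tails. Zubkov and Serov \cite{ZS12}, following Alfers and Dinges \cite{AD84}, differentiated the difference between the beta integral and a normal approximation, and found the sign of this derivative from Stirling's formula and two further differentiations.

In this paper we prove Fan's theorem without any of these results. We multiply the beta density by $u(1-u)$ and by the normal Mills ratio, and differentiate once. Up to a constant, we get the density back, with a relative error $O(n^{-1/2})$ on the \emph{whole} of each tail. So no part of the integral has to be cut off. The constant need not be computed either, because the two tails add up to one.

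The resulting estimate, Lemma \ref{lem}, is a variant of McKay's Mills ratio approximation \cite{M89}, which is the closest earlier result. What we offer is its short derivation, in a form free of binomial coefficients. The idea of differentiating an approximation in the beta variable appears in \cite{ZS12}. Our identity can also be read as an integration by parts in the manner of Stein \cite{S72}, since $u(1-u)$ is proportional to the Stein kernel of the beta law \cite{LRS17}. Tail estimates by Stein's method are given by Viens \cite{V09} and by Chen, Fang and Shao \cite{CFS13}.

Section \ref{sec2} contains the statements and some comments, and Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

Let $\Phi$ be the standard normal distribution function, and put $q=1-p$ and $\sigma_p=\sqrt{pq}$. When $X$ has a density $f$, write
$$
R_n=\frac{\sqrt n\, f(x_p)(x_{n,p}-x_p)}{\sigma_p}.
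$$
The main result is Theorem 2.1 of Fan \cite{F23}.

\begin{theorem}\label{th1}
Let $p\in(0,1)$. Suppose that $X$ has a density $f$ with $f(x_p)>0$, and that $f'$ is bounded near $x_p$. There are constants $c,C>0$, depending only on $F$ and $p$, such that
\begin{equation}\label{main}
\bigg|\ln\frac{\mathbf{P}(\pm R_n\ge t)}{1-\Phi(t)}\bigg|\le C\,\frac{1+t^3}{\sqrt n}
\end{equation}
for all $n\ge 4/\sigma_p^2$ and $0\le t\le c\sqrt n$. In particular, (\ref{main}) holds uniformly for $0\le t=o(\sqrt n)$ as $n\to\infty$.
\end{theorem}

\begin{remark}\label{rem1}
The proof shows how the constants depend on $F$ and $p$. Let $K,\delta>0$ be such that $|f'|\le K$ on $[x_p-\delta,x_p+\delta]$, and set
\begin{equation}\label{const}
L=\frac{K\sigma_p^2}{2f(x_p)^2},\qquad c_0=\min\Big\{\frac13,\ \frac1{2L},\ \frac{\delta f(x_p)}{\sigma_p^2}\Big\}.
\end{equation}
One can take $c=c_0\sigma_p$ and $C=C_0(1+L)/\sigma_p$, where $C_0$ is absolute. Thus the theorem can also be used when $p$ depends on $n$.
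\end{remark}

Exponentiating (\ref{main}) gives the relative error of the normal approximation, as in \cite{F23}.

\begin{corollary}
Under the assumptions of Theorem \ref{th1}, uniformly for $0\le t=O(n^{1/6})$,
$$
\frac{\mathbf{P}(\pm R_n\ge t)}{1-\Phi(t)}=1+O\Big(\frac{1+t^3}{\sqrt n}\Big),\qquad n\to\infty.
$$
\end{corollary}

For deviations of fixed size, no smoothness of $F$ is needed. Given $t>0$, let $u_+=\mathbf{P}(X<x_p+t)$ and $u_-=\mathbf{P}(X\le x_p-t)$, so that $u_-<p\le u_+$. When $0<u_\pm<1$, put
$$
\Lambda^\pm(t)=p\ln\frac{p}{u_\pm}+q\ln\frac{q}{1-u_\pm},\qquad
\tau_t^\pm=\pm\ln\frac{q\,u_\pm}{p(1-u_\pm)}.
$$
Finally, let $\theta_n=\lceil np\rceil-np\in[0,1)$.

\begin{theorem}\label{th2}
Fix $p\in(0,1)$ and $t>0$. If $p<u_+<1$, then, as $n\to\infty$,
$$
\mathbf{P}(x_{n,p}-x_p\ge t)=\frac{e^{\theta_n\tau_t^+}}{e^{\tau_t^+}-1}\cdot\frac{e^{-n\Lambda^+(t)}}{\sigma_p\sqrt{2\pi n}}\,\Big[1+O(n^{-1/2})\Big].
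$$
If $u_->0$, then, as $n\to\infty$,
$$
\mathbf{P}(x_{n,p}-x_p\le -t)=\frac{e^{-\theta_n\tau_t^-}}{1-e^{-\tau_t^-}}\cdot\frac{e^{-n\Lambda^-(t)}}{\sigma_p\sqrt{2\pi n}}\,\Big[1+O(n^{-1/2})\Big].
$$
\end{theorem}

\begin{remark}
We compare this with Theorem 2.2 of \cite{F23}.
\begin{enumerate}
\item That statement has $1/\tau_t^\pm$ in place of the first fraction in each formula, and it is not correct in that form. Indeed, $\theta_{n+1}-\theta_n\in\{-p,q\}$, so these fractions have no limit. The discrepancy comes from applying the non-lattice formula of Bahadur and Rao \cite{BR60} to Bernoulli variables. Theorem \ref{th2} agrees with their lattice formula. The order $n^{-1/2}e^{-n\Lambda^\pm(t)}$ is unaffected.

\item The excluded cases are degenerate. If $u_+=1$ or $u_-=0$, the corresponding probability is zero. If $u_+=p$, it tends to $1/2$, by (\ref{red}) and Lemma \ref{lem} below.
\end{enumerate}
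\end{remark}

\section{Proofs of Theorems}\label{sec3}

\subsection{Proof of Theorem \ref{th1}}

Put $k=\lceil np\rceil=np+\theta_n$ and $\varepsilon=1/(\sigma_p\sqrt n)$. Let $U$ be the $k$-th smallest of $n$ independent uniform variables on $(0,1)$. Its density is proportional to $u^{k-1}(1-u)^{n-k}$. Since $x_{n,p}\le x$ means that at least $k$ observations are at most $x$, we have, for any $F$,
\begin{equation}\label{red}
\mathbf{P}(x_{n,p}\le x)=\mathbf{P}\big(U\le F(x)\big),\qquad
\mathbf{P}(x_{n,p}\ge x)=\mathbf{P}\big(U\ge F(x-)\big).
\end{equation}
The second equality follows from the first by taking left limits. We estimate the tails $T_+(u)=\mathbf{P}(U\ge u)$ and $T_-(u)=\mathbf{P}(U\le u)$ by means of
$$
G(u)=\Big(\frac up\Big)^{k}\Big(\frac{1-u}{q}\Big)^{n+1-k}
$$
and the Mills ratio
$$
M(z)=\sqrt{2\pi}\,e^{z^2/2}\big(1-\Phi(z)\big)=\int_0^\infty e^{-zs-s^2/2}\,ds .
$$
The first expression gives $M'(z)=zM(z)-1$ and $M(0)=\sqrt{\pi/2}$. The second shows that $M$ decreases, while
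\begin{equation}\label{zM}
zM(z)=\int_0^\infty e^{-s-s^2/(2z^2)}\,ds,\qquad z>0,
\end{equation}
increases.

\begin{lemma}\label{lem}
Suppose that $\varepsilon\le1/2$. For either sign, and for every $u\in(0,1)$ such that $z:=\pm\sqrt n\,(u-p)/\sigma_p\ge0$,
$$
T_\pm(u)=\frac{G(u)M(z)}{\sqrt{2\pi}}\,e^{O(\varepsilon)},
$$
where the implied constant is absolute.
\end{lemma}

\noindent\emph{Proof.}
Let $g(u)=G(u)/(\varepsilon u(1-u))$. Then $U$ has density $ag$ for some constant $a=a(n,p)>0$. We have
$$
G'=\varepsilon\big(k-(n+1)u\big)g=\big(\mp z+\varepsilon(\theta_n-u)\big)g,
\qquad G\,\frac{dz}{du}=\pm\frac{u(1-u)}{pq}\,g .
$$
Together with $zM=1+M'$, this gives
\begin{equation}\label{key}
\frac{d}{du}\big[G(u)M(z)\big]=\mp\big(1+r(u)\big)g(u),
\end{equation}
where
$$
r(u)=\frac{pq-u(1-u)}{pq}\,M'(z)\pm\varepsilon(u-\theta_n)M(z).
$$
Now $|pq-u(1-u)|\le|u-p|=pq\,\varepsilon z$ and $|u-\theta_n|\le1$. As $1+zs\le e^{zs}$, it follows that
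$$
|r(u)|\le\varepsilon\big(z|M'(z)|+M(z)\big)
=\varepsilon\int_0^\infty(1+zs)e^{-zs-s^2/2}\,ds\le\varepsilon\sqrt{\pi/2}<\frac23 .
$$
Hence $1+r=e^{O(\varepsilon)}$ on the whole tail. Integrate (\ref{key}) over $(u,1)$ for the upper sign and over $(0,u)$ for the lower sign. Since $G(0)=G(1)=0$, we obtain
$$
a\,G(u)M(z)=T_\pm(u)\,e^{O(\varepsilon)}.
$$
To find $a$, take $u=p$ and add the two relations. Because $G(p)=1$ and $T_+(p)+T_-(p)=1$, the sum is $a\sqrt{2\pi}=e^{O(\varepsilon)}$. \hfill$\square$

\medskip

We now deduce the theorem. Let $L$ and $c_0$ be as in (\ref{const}), and suppose that $\varepsilon\le1/2$ and $0\le\varepsilon t\le c_0$. Set
$$
h=\frac{\sigma_p\,t}{\sqrt n f(x_p)}\le\delta,\qquad u=F(x_p\pm h),\qquad z=\pm\frac{\sqrt n\,(u-p)}{\sigma_p}.
$$
Since $F$ is continuous, $F(x_p)=p$, and (\ref{red}) gives $\mathbf{P}(\pm R_n\ge t)=T_\pm(u)$. By Taylor's formula, $|u-p\mp f(x_p)h|\le Kh^2/2$, and therefore
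\begin{equation}\label{zt}
|z-t|\le L\varepsilon t^2\le t/2 .
\end{equation}
In particular $0\le\varepsilon z\le1/2$. As $u/p=1\pm q\varepsilon z$ and $(1-u)/q=1\mp p\varepsilon z$, we have $0<u<1$, so Lemma \ref{lem} applies. Expanding the logarithms and using $npq\,\varepsilon^2=1$, we get
\begin{align*}
\ln G(u)&=(np+\theta_n)\ln(1\pm q\varepsilon z)+(nq+1-\theta_n)\ln(1\mp p\varepsilon z)\\
&=-z^2/2+O\big(\varepsilon(z+z^3)\big)\\
&=-t^2/2+O\big((1+L)\,\varepsilon(t+t^3)\big),
\end{align*}
where the last step uses (\ref{zt}). Next, for $t>0$ the ratio $M(z)/M(t)$ lies between $1$ and $t/z$, because $M$ decreases and (\ref{zM}) increases. So (\ref{zt}) gives $M(z)=M(t)e^{O(L\varepsilon t)}$, which also holds when $t=z=0$. Substituting into Lemma \ref{lem}, we find
$$
\mathbf{P}(\pm R_n\ge t)=\frac{e^{-t^2/2}M(t)}{\sqrt{2\pi}}\,\exp\Big\{O\big((1+L)\,\varepsilon(1+t^3)\big)\Big\},
$$
with an absolute implied constant. The fraction equals $1-\Phi(t)$. This proves (\ref{main}), with the constants of Remark \ref{rem1}. \hfill$\square$

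\subsection{Proof of Theorem \ref{th2}}

By (\ref{red}), the two probabilities are $T_\pm(u)$ with $u=u_\pm$. Here $z=\sqrt n\,|u-p|/\sigma_p$ is a fixed positive multiple of $\sqrt n$. Applying $1-y\le e^{-y}\le1$ with $y=s^2/(2z^2)$ in (\ref{zM}) gives $1-z^{-2}\le zM(z)\le1$. Hence, by Lemma \ref{lem},
$$
T_\pm(u)=\frac{G(u)}{z\sqrt{2\pi}}\Big[1+O(n^{-1/2})\Big].
$$
Put $\rho=qu/(p(1-u))=e^{\pm\tau_t^\pm}$. Then
$$
G(u)=\frac{1-u}{q}\,\rho^{\theta_n}e^{-n\Lambda^\pm(t)}\qquad\textrm{and}\qquad |u-p|=p(1-u)\,|\rho-1|,
$$
so that
$$
\frac{G(u)}{z}=\frac{\rho^{\theta_n}}{|\rho-1|}\cdot\frac{e^{-n\Lambda^\pm(t)}}{\sigma_p\sqrt n}.
$$
Both expansions follow. \hfill$\square$

\end{document}
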